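# When Longer Histories Hurt: Optimal Bandit Mechanisms With Private Histories and Many Sellers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Cai and Zhang proposed to shorten exploration by asking sellers for their private sales histories. We determine how much this can achieve when sellers keep a fixed share $\lambda$ of each sale and cannot be charged. There are $T$ rounds and $K\ge\sqrt T\ln T$ Bernoulli arms with independent uniform priors, and each seller holds $n$ private samples. Without histories, the optimal Bayesian regret is asymptotically $\sqrt{2T}$.

When the share is the only payment, we find the optimal regret up to a factor $1+o(1)$, uniformly in $n$. It is not monotone. It falls as if the histories were public until $n$ is about $\log_2\ln T$, and then climbs back to $\sqrt{2T}$. When nonnegative bonuses are allowed and $n/\ln\ln T\to\infty$, the optimal revenue loss is asymptotically $\sqrt{2\lambda(1-\lambda)\ln(1/\lambda)\,T}$. The lower bounds need only Bayesian truthfulness, and dominant-strategy mechanisms attain them.

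## Keywords

Multi-armed bandit, Mechanism design, Private history, Limited liability, Lower bound

## 1. INTRODUCTION

A platform with many new items spends much of its regret on finding a good one. Sellers have often tested their items elsewhere, so it is natural to ask what they saw. Liu, Cai and Zhang [11] formalized this as the multi-armed bandit with private histories (PH-MAB). They designed payments for $\epsilon$-greedy and reported large gains in simulations. We ask how large the gain can be over all selection rules.

The answer depends on which payments are possible. In the application of [11], a fixed share of each sale goes directly to the seller. If charges are unrestricted, the platform can take this share back. All sellers are then indifferent, and the histories are as good as public. The mechanisms of [11] do charge sellers, and one seller loses money in their worked example. We study a platform that cannot charge.

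### 1.1 Our approach

We keep the Bernoulli rewards, uniform prior and equal history lengths of [11]. We let the number of sellers be large, as in their motivating application.

A seller with a poor history can claim a perfect one and earn some sales before she is found out. To tell the truth, she must be given as many expected sales in another way. This can be cheap, because she is unsure of her own quality. The platform can test her with small probability, and give her a long run if she turns out to be good.

However, that offer is even more attractive to a seller with one failure fewer, who must then be given more. We show that the required compensation is roughly *squared* at each such step. Only about $\log_2\ln T$ squarings fit into the horizon.

### 1.2 Our contributions

Let $L=\lfloor\log_2\ln T\rfloor$ and $K\ge\sqrt T\ln T$. When the share is the only payment, Theorem 1 gives the asymptotically optimal regret for every history length. In particular:

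| History length | Optimal regret, up to $1+o(1)$ |
|---|---|
| $L-n\to\infty$ | $\sqrt{2T/(n+1)}$, as with public histories |
| $n-L\to\infty$ | $\sqrt{2T(1-L/n)}$ |
| $n/L\to\infty$ | $\sqrt{2T}$, as with no histories |
| best choice of $n$ | $\sqrt{2T/L}$ |

Theorem 2 allows arbitrary nonnegative bonuses and determines the optimal revenue loss when $n/L\to\infty$. This loss is still of order $\sqrt T$. Public histories of the same length would give $o(\sqrt T)$, and so would private histories of length $L$.

## 2. RELATED WORKS

For infinitely many Bernoulli arms with a uniform prior, Berry et al. [4] gave the lower bound $\sqrt{2T}$. Bonald and Proutière [5] matched it with a two-target algorithm and treated other priors. Chan and Hu [7] extended this to general rewards. These works have no incentive constraints, and their bounds correspond to our case $n=0$ and our public benchmark. Our trial is a variant of the two-target test, and our fallback is a success-run rule in the style of [4].

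Truthful bandit auctions [2] elicit values per click. In the models of [3, 6, 8], arms withhold or alter their rewards. Here the rewards cannot be manipulated, and only past observations are private. Scaling up a payment on a rare random branch, as our bonus mechanism does, is a known device [1].

Menus of tests have also been used for screening. Hancart [9] studies them for a single acceptance decision. Shi, Wainwright and Bates [12] show that menus with fees and rewards can match a principal who knows the types. In our problem there are no fees, and the test itself is valuable to the agent. Repeated squaring also produces the $\log\log T$ pricing bound of Kleinberg and Leighton [10], where it comes from search rather than from incentives. We know of no earlier threshold or non-monotonicity result for the length of private histories.

## 3. MODEL

### 3.1 Setting of multi-armed bandit

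The conversion rates $\theta_1,\dots,\theta_K$ are independent and uniform on $[0,1]$. In each of $T$ rounds the platform pulls one arm. Arm $k$ yields a sale with probability $\theta_k$ and a failure otherwise. Let $F$ be the expected number of failures. The regret against the best arm, averaged over the prior, is
$$Reg=F-\frac{T}{K+1}.$$

**Throughout, $K\ge\sqrt T\ln T$ and $T\to\infty$.** The term $T/(K+1)$ is then $o(\sqrt T/L)$, which is negligible in all our bounds. We therefore work with $F$. We write $u=1-\theta$ and $\Lambda=\exp(\sqrt{\ln T})$. Integrals are over $\theta\in[0,1]$.

### 3.2 PH-MAB without charges

Each seller privately observes $n$ independent samples of her arm and reports a history before round 1. The length $n$ is public. Her *type* $f$ is the number of failures she observed. Put
$$\pi_f(\theta)=\binom nf\theta^{n-f}u^f,\qquad \omega_f=\frac{n-f+1}{f}\quad(f\ge1).$$
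Each type has probability $1/(n+1)$ and posterior density $(n+1)\pi_f$. We often use the identity
$$\frac{\theta}{u}\,\pi_f=\omega_f\,\pi_{f-1}.\tag{1}$$

**Definition 1.** Fix $\lambda\in(0,1)$. A mechanism selects arms using the reports, past outcomes and random coins. Each seller receives $\lambda$ per sale of her item, plus a nonnegative *bonus* that may depend on everything observed. Her utility is her expected payment. The mechanism is *commission-only* if all bonuses are zero.

All such mechanisms are individually rational.

**Definition 2.** A mechanism is *truthful* if honest reporting is optimal for each seller, whatever the other sellers' rates and reports. It is *Bayesian truthful* if honest reporting is optimal in expectation when the others are honest.

By the revelation principle, lower bounds for Bayesian truthful mechanisms apply to every Bayes–Nash equilibrium.

**Definition 3.** Revenue is expected sales minus expected payments. The *revenue loss* is
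$$(1-\lambda)T-Rev=(1-\lambda)F+E[\text{total bonus}].$$

## 4. OUR RESULT

The optimal regret is described by the program
$$\Phi_n(A)=\min\Big\{\sum_{f=1}^n\frac{V_f^2}{\omega_fV_{f-1}}\;:\;V_0=A,\ \ V_f\ge\omega_f\ \ (1\le f\le n)\Big\}.\tag{2}$$
Here $V_f$ represents the sales promised to type $f$, and the $f$-th term represents the failures needed to deliver them. The minimum is attained because the sublevel sets are compact. Set $\Phi_0=0$ and
$$\Phi=\Phi_n(\sqrt T),\qquad \kappa=\frac{1+\Phi}{n+1}.$$

**Theorem 1.** *Uniformly in $n\ge0$ and $K\ge\sqrt T\ln T$, every Bayesian truthful commission-only mechanism has regret at least $(1-o(1))\sqrt{2\kappa T}$. Some truthful commission-only mechanism has regret at most $(1+o(1))\sqrt{2\kappa T}$.*

**Theorem 2.** *Fix $\lambda\in(0,1)$. Let $K\ge\sqrt T\ln T$ and $n/L\to\infty$. Every Bayesian truthful mechanism with nonnegative bonuses has revenue loss at least*
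$$(1-o(1))\sqrt{2\lambda(1-\lambda)\ln(1/\lambda)\,T}.$$
*Some truthful mechanism attains this bound up to a factor $1+o(1)$.*

We argue along an arbitrary sequence $(T,n,K)$, which gives uniformity. We always take $T$ large.

### 4.1 Intuitions and characterizations

We first analyze (2). For $n\ge1$, put $\omega_0=n$ and $\rho_f=\omega_f/\omega_{f-1}$. Then $\rho_1=1$ and
$$\rho_f=\Big(1-\frac1f\Big)\Big(1-\frac1{n+2-f}\Big)\qquad(2\le f\le n).$$
Hence $1/4\le\rho_f\le1$ and $\rho_{f+1}\le2\rho_f$. Substitute $V_f=\omega_fe^{v_f}$. The constraints become $v_0=\ln(A/n)$ and $v_1,\dots,v_n\ge0$, and the $f$-th term becomes
$$c_f=\rho_f\,e^{2v_f-v_{f-1}}.$$

**Lemma 1.** *Let $n\ge1$.*

*(a) If $d=n-L\ge0$, then $\Phi\ge d-2\ln(d+1)-5$.*

*(b) Always $\Phi\le n-1+n/\sqrt T$. If $n\le L^2$ and $j=\min(n,L-2)$, then $\Phi\le n-j+2\exp(1-2^{L-2-j})$.*

*(c) If $n\le L^2$ and $\Lambda^{-7}\le A/\sqrt T\le\Lambda^7$, then $\Phi_n(A)=\Phi+o(1)$.*

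*(d) If $A\ge n$, every minimizer satisfies $v_{f-1}\ge2v_f$ for all $f\ge1$.*

PROOF. (a) Let $t_f=\min(1,2^{f-L})$. For $0<t\le1$ and $c>0$ we have $c\ge t(1+\ln c)$. Since $2t_f\ge t_{f+1}$,
$$\sum_f t_f(2v_f-v_{f-1})\ge-t_1v_0\ge-2.$$
Also $\sum_f t_f\ge d$ and $\sum_{f\le L}t_f\ln\rho_f\ge-2\ln4$. Finally,
$$\sum_{f>L}\ln\rho_f=\ln\frac{L}{n(d+1)}\ge-2\ln(d+1).$$
Adding these bounds proves (a).

(b) The first bound follows from $V_f=\omega_f$. For the second, let $h=2^{L-2-j}-1$. Set $v_f=0$ for $f\ge j$, and $v_{f-1}=2v_f+h+j-f$ for $f\le j$. The cost is at most $n-j+2e^{-h}$. Moreover,
$$v_0\le2^j(h+1)=2^{L-2}\le\ln(\sqrt T/n),$$
and $\Phi_n(A)$ is nonincreasing in $A$.

(c) Multiplying all the $v_f$ by $1-t$ changes $c_f$ to $c_f^{1-t}\rho_f^t\le c_f+t$. We can pass from the larger value of $v_0$ to the smaller with $t=O(1/\sqrt{\ln T})$, and then $nt\to0$. Monotonicity gives the other direction.

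(d) Otherwise, take the largest $f$ with $c_f>\rho_f$. Then $v_f>0$. If $f=n$, decreasing $v_n$ lowers the cost. If $f<n$, stationarity in $v_f$ gives $c_{f+1}=2c_f>\rho_{f+1}$. Both are contradictions. □

By (a) and (b), $\kappa\sim1/(n+1)$ when $L-n\to\infty$, and $\kappa\sim1-L/n$ when $n-L\to\infty$. Together with $\kappa\ge1/(n+1)$, these give $\min_n\kappa\sim1/L$. So Theorem 1 implies the rates in Section 1.2. Also $\kappa\le1+o(1)$ always, and $\kappa\to1$ for $n>L^2$.

We now turn to an arbitrary Bayesian truthful mechanism. Draw each arm's stream of outcomes in advance, writing 1 for a sale. By "reporting $r$" we mean reporting a uniformly random history with $r$ failures. For a binary word $w$, define
$$q_r(w)=\sum_{k}\Pr\big[k\text{ is pulled more than }|w|\text{ times}\big],$$
where in the $k$-th term seller $k$ reports $r$, her stream starts with $w$, and the others are honest. These probabilities do not depend on $\theta_k$. The value $q_r(w)$ cannot increase when $w$ is extended, and it vanishes for $|w|\ge T$.

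Put $p_0=\max_rq_r(\emptyset)$ and
$$N_r(\theta)=\sum_wq_r(w)\Pr\nolimits_\theta(w),\qquad U_f=\int\theta\pi_fN_f,\qquad C_f=\int u\pi_fN_f.$$
Thus $U_f$ and $C_f$ are the total expected sales and failures of type $f$. In particular, $\sum_f(U_f+C_f)=T$ and $\sum_fC_f=F$.

Let $\lambda B_f$ be the total expected bonus of type $f$. Put $B=\sum_fB_f$ and $Z_f=U_f+B_f$. Summing the sellers' incentive constraints and dropping the deviator's nonnegative bonus gives
$$Z_f\ge\int\theta\pi_fN_r\qquad\text{for all }f,r.\tag{3}$$

Fix $m=\lceil T^{1/8}\rceil$ and $\zeta=T^{-1/3}$.

**Lemma 2.** *For every $f\ge1$ and every $r$,*
$$U_f^2\le\omega_f\,C_f\,Z_{f-1},\tag{4}$$
$$Z_f\ge q_r(1^m)\,\omega_f\int\pi_{f-1}(1-\theta^m).\tag{5}$$

PROOF. By Cauchy–Schwarz and (1),
$$U_f^2\le C_f\int\frac{\theta^2}{u}\pi_fN_f=C_f\,\omega_f\int\theta\pi_{f-1}N_f.$$
Now (3) gives (4). For (5), apply (3) and (1) to the bound $N_r\ge q_r(1^m)(1-\theta^m)/u$. □

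Inequality (4) is the squaring described in the introduction. The next lemma, which does not use incentives, says that a platform that tries few sellers must settle for a worse one.

**Lemma 3.** *Suppose that $F=O(\sqrt T)$, that $p_0\le T^{0.6}$, and that a set $G$ of types receives $(1-o(1))T$ pulls in expectation. Let $p=\max_{r\in G}q_r(1^m)$. Then $p=\Omega(\sqrt T)$. Sellers with types in $G$ incur at least $(1-o(1))T/(2p)$ expected failures after their first $m$ pulls.*

PROOF. The density of these later pulls is
$$N^+(\theta)=\sum_{r\in G}\pi_r(\theta)\sum_{|w|\ge m}q_r(w)\Pr\nolimits_\theta(w).$$
A stream fails to start with $1^m$ with probability at most $mu$. So on $\{u\le\zeta\}$ we have $N^+\le Tp'$, where $p'=p+p_0m\zeta=p+o(\sqrt T)$.

The mass of $N^+$ on this set is at least $(1-o(1))T-mp_0-F/\zeta=(1-o(1))T$. A density in $u\ge0$ with mass $a$ and height at most $b$ has first moment at least $a^2/(2b)$. Hence
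$$F\ge\int uN^+\ge(1-o(1))\frac{T}{2p'}.$$
It follows that $p'=\Omega(\sqrt T)$, and so $p'\sim p$. □

### 4.2 Lower bounds

**Proposition 1.** *If $n\le L^2$, every Bayesian truthful commission-only mechanism has $F\ge(1-o(1))\sqrt{2\kappa T}$.*

PROOF. We may assume $F\le2\sqrt T$. Since $C_r\ge q_r(\emptyset)\int u\pi_r$, we have $p_0\le(n+2)^2F$.

Now $N_f\le Tp_0$ and $\sum_{f\ge1}\pi_f\le nu$. So the types $f\ge1$ receive at most $F/\zeta+Tp_0n\zeta^2=o(T)$ pulls. Lemma 3 therefore applies with $G=\{0\}$ and $p=q_0(1^m)$.

Let $s=p\big(\frac1{n+1}-\frac1m\big)$. During their first $m$ pulls, sellers of type 0 incur at least $p\int\theta^n(1-\theta^m)\ge s$ failures.

Put $V_f=U_f/s$. As $Z_f=U_f$, inequality (5) gives $V_f\ge\omega_f$ for $f\ge1$. Also $V_0\le T/s\le\Lambda\sqrt T$. By (4) and Lemma 1(c),
$$\sum_{f\ge1}C_f\ge s\,\Phi_n(\Lambda\sqrt T)=s(\Phi-o(1)).$$
Adding the three disjoint contributions,
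$$F\ge(1-o(1))\Big(\kappa p+\frac T{2p}\Big)\ge(1-o(1))\sqrt{2\kappa T}.\qquad\square$$

Only the term $s\Phi$ used incentives. So for public histories with $n\le L^2$, the same proof gives $F\ge(1-o(1))\sqrt{2T/(n+1)}$.

**Proposition 2.** *Fix $\gamma>0$ and let $\chi=\gamma\ln(1+1/\gamma)$. If $n/L\to\infty$, every Bayesian truthful mechanism has $F+\gamma B\ge(1-o(1))\sqrt{2\chi T}$.*

PROOF. Since $\chi\le1$, we may assume $F+\gamma B\le2\sqrt T$. Fix a small $\eta>0$. Constants below may depend on $\eta$ and $\gamma$. Put $W_f=Z_f/\omega_f$.

**Step 1: compensation is small beyond type $L$.** For $2\le f\le(1-\eta)n$ we have $\omega_f\ge\eta$ and $\rho_f\ge1/4$. So (4) gives
$$W_f\le2\sqrt{C_fW_{f-1}}+B_f/\eta.\tag{6}$$
Let $D=\max(16F,2B/\eta,\sqrt T)=O(\sqrt T)$ and $X_f=\max(1,W_f/D)$. Then $X_1\le T$, and (6) gives $X_f\le\sqrt{X_{f-1}}$. Hence $X_L\le T^{2^{1-L}}\le e^4$.

Next, sum (6), using $2\sqrt{CW}\le2C+W/2$. We obtain
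$$\sum_{L<f\le(1-\eta)n}W_f\le W_L+4F+2B/\eta=O(\sqrt T).\tag{7}$$

Let $I=\{f:\eta n\le f\le(1-\eta)n\}$. By (3), $Z_f\ge p_0\int\theta\pi_f$, so $W_f\ge p_0f/(n+2)^2$. Summing over $I$ gives $p_0=O(\sqrt T)$. Since $\omega_f\le1/\eta$ on $I$, inequality (7) also shows that the types in $I$ receive $O(\sqrt T)$ pulls. We apply Lemma 3 to the complement $G$ of $I$, and let $p$ be as defined there.

**Step 2: the types in $I$ have no cheap sales.** Fix an integer $j\ge1$. For all $z>0$ we have $1\le1/z+z^j$. Take $z=\theta/((1+\eta)\omega_fu)$ and integrate against $\theta\pi_fN_f$. Applying (1) $j$ times and then (3) gives, for $f\in I$,
$$\frac{U_f}{\omega_f}\le(1+\eta)C_f+(1+\eta)^{-j}\,W_{f-j}\prod_{i=1}^j\frac{\omega_{f-i}}{\omega_f}.$$
The product tends to 1 uniformly on $I$, and $f-j>L$. By (7), the last terms sum to $O((1+\eta)^{-j}\sqrt T)$, with a constant independent of $j$. As $j$ is arbitrary,
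$$\sum_{f\in I}\frac{U_f}{\omega_f}\le(1+\eta)\sum_{f\in I}C_f+o(\sqrt T).$$

**Step 3: adding the costs.** Use Step 2, then (5) and the bound $\sum_f\int\pi_{f-1}\theta^m\le1/m$:
$$\begin{aligned}(1+\eta)\sum_{f\in I}(C_f+\gamma B_f)&\ge\sum_{f\in I}\min(1,\gamma\omega_f)W_f-o(\sqrt T)\\&\ge p\Big(\frac1{n+1}\sum_{f\in I}\min(1,\gamma\omega_f)-o(1)\Big).\end{aligned}$$
The Riemann sum is at least $\chi-2\eta-o(1)$, because $\int\min(1,\gamma\theta/u)=\chi$. Adding the failures of $G$ gives
$$F+\gamma B\ge(1-o(1))\Big(\frac{\chi-2\eta}{1+\eta}\,p+\frac T{2p}\Big).$$
Minimize over $p$ and let $\eta\to0$. □

With $\gamma=\lambda/(1-\lambda)$, the revenue loss equals $(1-\lambda)(F+\gamma B)$. This proves the lower bound of Theorem 2. When $B=0$, we may let $\gamma\to\infty$, so that $\chi\to1$. This proves the lower bound of Theorem 1 in the remaining case $n>L^2$.

### 4.3 A class of sequential mechanisms

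A *contract* is a randomized rule for pulling one arm and paying its seller. Let $M=\lceil T/\Lambda\rceil$, $m_1=\lceil T^{0.4}\rceil$ and $m_2=\lceil T^{0.6}\rceil$. Fix a threshold $x$ with $1/L\le x\sqrt T\le2$. The *trial* is the following contract.

1. Pull the arm up to $m_1$ times, and end the contract at the first failure.
2. Pull it $m_2$ more times, and end the contract if more than $xm_2$ of these pulls fail.
3. *Accept* the seller and pull her arm $T-2M$ more times.

Let $P(\theta)$ be the acceptance probability, and put $\delta=1/\Lambda$. Since $m_1x\to0$, Chernoff bounds give $P=1-o(1)$ for $u\le(1-\delta)x$. They give $P\le\exp(-T^{0.08})$ for $u\ge(1+\delta)x$. Hence
$$\int P\sim x,\qquad\int uP\sim x^2/2,\qquad\int u^2P=O(x^3).\tag{8}$$
Given $\theta$, the expected sales from the trial satisfy
$$S(\theta)\le\theta/u+m_2\theta^{m_1}+TP(\theta).\tag{9}$$
We also use $\int u^i\theta^{m_1}\le i!/m_1^{i+1}$. Averaged over the prior, steps 1 and 2 take $O(T^{0.2})$ pulls, and step 2 causes $O(T^{-0.2})$ failures. Step 1 causes at most one failure.

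**Mechanism 1.** *Fix a menu of contracts. Assign to each report a contract that maximizes the expected payment of the reported type.*

*Visit sellers $1,\dots,\lfloor K/2\rfloor$ in order, running each contract to completion. Stop visiting once a seller has been accepted, at least $M$ rounds have been used, or the list ends.*

*Fill the remaining $\tau$ rounds with a fallback that ignores reports. Take $\lceil\sqrt\tau\rceil$ sellers from the second half, pull each until her first failure, and then stay with one whose run was longest.*

All our contracts take at most $T-M$ rounds, so they can always be completed. Whether a seller is reached depends neither on her report nor on her rate. Thus Mechanism 1 is truthful. We call all pulls of a contract other than those in step 3 *search pulls*.

**Lemma 4.** *Suppose that a visit to an honest seller drawn from the prior satisfies $\Pr[\text{accept}]\sim x$ and $E[u;\text{accept}]\le(1+o(1))x^2/2$. Suppose that, in expectation, it has at most $T^{0.3}$ search pulls, $\bar c$ search failures, and bonus $\bar b$. Then*
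$$F\le(1+o(1))\Big(\frac{\bar c}x+\frac{Tx}2\Big),\qquad E[\text{total bonus}]\le(1+o(1))\frac{\bar b}x.$$

PROOF. The expected number of visits is at most $(1+o(1))/x$, and reaching a seller is independent of her data. This gives both bounds, apart from the failures of the fallback.

A fresh arm's initial run $R$ satisfies $\Pr[R\ge i]=1/(i+1)$. So it has the law of $\lfloor1/X\rfloor-1$ with $X$ uniform on $[0,1]$. The posterior mean of $u$ is then $2/(R+3)\le2X$. With $s=\lceil\sqrt\tau\rceil$ arms, the fallback has at most $s+2\tau/(s+1)=O(\sqrt\tau)$ expected failures.

After an acceptance, $\tau\le2M$. By Markov's inequality, the probability of no acceptance is at most
$$O\big(T^{0.3}/(xM)\big)+e^{-xK/3}=o(1/L).$$
So the fallback costs $o(\sqrt T/L)=o(Tx)$. □

Offering only the trial, with $x=\sqrt{2/T}$, gives $F\le(1+o(1))\sqrt{2T}$. This proves the upper bound of Theorem 1 for $n=0$ and for $n>L^2$.

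With public histories and $n\le L^2$, we can give the trial to type 0 and skip all other types. Then $\bar c\le(1+o(1))/(n+1)$. So the public optimum is asymptotically $\sqrt{2T/(n+1)}$ in this range. By discarding samples, it is $o(\sqrt T)$ whenever $n\to\infty$.

### 4.4 The optimal commission-only mechanism

Let $1\le n\le L^2$. We turn a solution of (2) into a menu. Each new contract concentrates its pulls near a single rate, which makes the Cauchy–Schwarz step in (4) nearly tight. Note that $(n+1)^n=\Lambda^{o(1)}$.

Define $a$ by $e^a=T^{1/4}\Lambda^{-3}$, and take a minimizer for $A=ne^{2a}$. Lemma 1(d) gives $v_1\le a$. Reset $v_1=a$ and $v_0=2a+\ln\Lambda$. Now $c_1=1/\Lambda$, no other term has increased, and $v_{f-1}\ge2v_f$ still holds. By Lemma 1(c),
$$\sum_fc_f\le\Phi+o(1),\qquad V_0=n\sqrt T\,\Lambda^{-5},\qquad V_1=nT^{1/4}\Lambda^{-3}.$$

For $1\le f\le n$, define
$$y_f=\frac{\omega_fV_{f-1}}{V_f}=\omega_{f-1}e^{v_{f-1}-v_f},\qquad \hat\theta_f=\frac{y_f}{1+y_f},\qquad\hat u_f=1-\hat\theta_f.$$
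Then $V_f/y_f=c_f$. Since $v_{f-1}-v_f\ge v_f\ge v_f-v_{f+1}$, we have
$$Y:=nT^{1/4}\Lambda^{-2}=y_1\ge y_2\ge\dots\ge y_n\ge1/n.$$

Consider the sequence $V_g/\pi_g(\hat\theta_f)$, for $g=0,\dots,n$. By (1), the ratio of term $g$ to term $g-1$ is $y_f/y_g$. So the sequence is minimized at $g=f$, that is,
$$V_f\,\frac{\pi_g(\hat\theta_f)}{\pi_f(\hat\theta_f)}\le V_g\qquad(0\le g\le n).\tag{10}$$

*Test $f$* pulls an arm $\ell=\lceil\Lambda^3Y\rceil$ times. It is passed if the number of failures lies in $[(1-2\delta)\ell\hat u_f,(1+2\delta)\ell\hat u_f]$. Let $Q_f(\theta)$ be the passing probability, and put $J_f=\int Q_f$ and $\xi=1/\ln T$.

**Mechanism 2.** *Run Mechanism 1 with $x=\sqrt{2\kappa/T}$ and no bonuses. The menu consists of the trial and contracts $1,\dots,n$. Contract $f$ runs test $f$ with probability*
$$\beta_f=\frac{(1+\xi)^{n+1-f}\,V_f}{(n+1)\,M\,J_f\,\hat\theta_f\,\pi_f(\hat\theta_f)},$$
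*and otherwise does nothing. If the test is passed, it pulls the arm $M$ more times.*

**Proposition 3.** *For $1\le n\le L^2$, Mechanism 2 is well defined and has $F\le(1+o(1))\sqrt{2\kappa T}$.*

PROOF. **Step 1: the tests are accurate and cheap.** We have $\hat u_f\ge1/(2Y)$, so $\delta^2\ell\hat u_f\ge\Lambda/2$. Chernoff bounds give $Q_f\ge1/2$ when $|u/\hat u_f-1|\le\delta$, and $Q_f\le e^{-\Omega(\Lambda)}$ when $|u/\hat u_f-1|\ge3\delta$. These windows lie in $[0,1]$, because $\hat\theta_f\ge1/(n+1)$. Hence $J_f\ge1/(2\Lambda Y)$.

Let $h=\theta^iu^j$ with $i,j\ge0$ and $i+j\le n+1$. On the wider window, $h=(1+O(n^2\delta))h(\hat\theta_f)$. The contribution from outside it is negligible, because $\delta h(\hat\theta_f)J_f\ge T^{-O(n)}$ and $n\ln T=o(\Lambda)$. Therefore
$$\int hQ_f=(1+o(\xi))\,h(\hat\theta_f)J_f.\tag{11}$$

We have $(1+\xi)^n\to1$. Using (10) with $g=0$,
$$\beta_f\ell=O\big((n+1)^nV_0Y^2\Lambda^4/M\big)=O\big(n^3(n+1)^n\Lambda^{-4}\big)\le\Lambda^{-3}.$$
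So $\beta_f\le1$, and the test uses at most $\Lambda^{-3}$ pulls in expectation.

**Step 2: the sellers' choices.** By (11), the expected sales of type $g$ under contract $f$ are
$$\sigma(g,f)=(1+o(\xi))(1+\xi)^{n+1-f}\,V_f\frac{\pi_g(\hat\theta_f)}{\pi_f(\hat\theta_f)}+O(\Lambda^{-3}).$$
Since $V_g\ge1/n$, inequality (10) gives
$$\sigma(g,f)\le(1+o(\xi))(1+\xi)^{n+1-f}V_g,\tag{12}$$
with equality when $f=g$.

Type 0 gets at most $2V_0$ sales from these contracts. From the trial she gets at least $(T-2M)\int\theta^nP\sim Tx$, which is larger. So she takes the trial.

For $g\ge1$, use (1), (8), (9) and $\pi_g\le2^nu^g$. The trial gives type 1 at most $\Lambda^{o(1)}$ sales. It gives each type $g\ge2$ at most $\omega_g+T^{-0.4}$ sales. In both cases this is less than $\sigma(g,g)$. By (12), contract $g$ is also strictly better for type $g$ than any contract $f>g$. So type $g$ takes some contract $f\le g$.

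**Step 3: the cost.** By (11), the last $M$ pulls of contract $f$ produce $(1+o(1))/y_f$ expected failures per expected sale. Since $y_f\ge y_g$, inequality (12) bounds the expected failures of type $g$ by
$$(1+o(1))V_g/y_g+\Lambda^{-3}=(1+o(1))c_g+\Lambda^{-3}.$$
Averaging over all types, including type 0, gives $\bar c\le(1+o(1))\kappa$.

The expected number of search pulls is at most $T^{0.3}$, since $V_g\le V_1\le T^{1/4}$ for $g\ge1$. The acceptance probability is $\int\theta^nP\sim x$, and $E[u;\text{accept}]\le\int uP$. Lemma 4 now gives the claim. □

This completes the proof of Theorem 1.

### 4.5 The optimal mechanism with bonuses

A trial of a mediocre arm costs the platform one failure, which is worth $1-\lambda$. It earns the seller about $\lambda\theta/u$. So it is cheaper to pay her instead exactly when $u>\lambda$.

**Mechanism 3.** *Run Mechanism 1 with*
$$x=\sqrt{\frac{2\lambda\ln(1/\lambda)}{(1-\lambda)T}}.$$
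*A seller who reports fewer than $\lambda n$ failures gets the trial. Any other seller gets the trial with probability $\xi=1/\ln T$, with a bonus of $\lambda(1/\xi-1)$ per sale, and is otherwise skipped.*

**Proposition 4.** *Mechanism 3 is truthful. If $n\to\infty$, its revenue loss is at most $(1+o(1))\sqrt{2\lambda(1-\lambda)\ln(1/\lambda)\,T}$.*

PROOF. Given $\theta$, both contracts have expected payment $\lambda S(\theta)$. So honest reporting is weakly optimal, as Definition 2 requires.

Let $\psi(\theta)=\Pr[f\ge\lambda n\mid\theta]$. Then $\psi\to\mathbf 1[u>\lambda]$ almost everywhere. Markov's inequality for $f(f-1)$ gives $\psi\le2u^2/\lambda^2$ once $\lambda n\ge2$. By (8), the hypotheses of Lemma 4 hold. By (8), (9) and dominated convergence,
$$\bar c\le\int(1-\psi)+o(1)=\lambda+o(1),$$
$$\bar b\le\lambda\int\psi S\le\lambda\int_0^{1-\lambda}\frac{\theta\,d\theta}{1-\theta}+o(1)=\lambda\big(\ln(1/\lambda)-1+\lambda\big)+o(1).$$
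Thus $(1-\lambda)\bar c+\bar b\le\lambda\ln(1/\lambda)+o(1)$. By Lemma 4, the revenue loss is at most
$$(1+o(1))\Big(\frac{\lambda\ln(1/\lambda)}x+\frac{(1-\lambda)Tx}2\Big).$$
Substituting $x$ proves the claim. □

This completes the proof of Theorem 2.

## 5. AN EXAMPLE

Take $\lambda=0.01$, the share used in the simulations of [11]. We compare the optimal asymptotic revenue loss with that of a platform that ignores histories.

Without bonuses, three samples per seller halve the loss, and $L$ samples reduce it to a vanishing fraction. With $2L$ samples the ratio is back to $0.71$, and with $10L$ samples it is $0.95$. When $n/L\to\infty$, the ratio is 1 without bonuses and about $0.22$ with optimal bonuses.

These figures are limits in a many-seller regime, and the error terms decay slowly. They are not predictions for the small experiments of [11].

## 6. FUTURE WORK

Our constants use the uniform prior, and our mechanisms know the horizon. It would be interesting to remove either assumption. Another question is how large a deposit the platform must be able to collect before long private histories regain their full value.
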